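# REFLEXIVITY AND THE EXISTENCE OF CONVERGENT ALGORITHMS FOR ACCRETIVE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Ansari and Yao [*Taiwanese J. Math.*, 19 (2015), 481-503] proposed a prox-Tikhonov-like forward-backward method for accretive inclusions in Banach spaces. Outside reflexive spaces, their convergence theorems require a $\phi$-expansive operator. We show that no change of method can remove all such restrictions. Every nonreflexive Banach space has an equivalent norm and a closed subspace on which no deterministic algorithm, using finitely many exact values of the operators and their resolvents at each step, converges even weakly on all uniquely solvable inclusions. If the space has a basis, the subspace can be the whole space. This yields characterizations of reflexivity by the existence of convergent algorithms in every equivalent norm. In $c_0$, and in $C(K)$ for an infinite compact metric space $K$, the impossibility holds in the usual norm. In these spaces, and on a bounded closed convex subset of $\ell_1$, it also holds for measurable methods that use randomization and nested limits.

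2020 *Mathematics Subject Classification*: 47J25, 47H06, 46B10, 65J15, 03E15.

*Key words and phrases*: Accretive operator, Forward-backward method, Nonexpansive mapping, Reflexivity, Regularization method, Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $A\subseteq X\times X$ be an accretive operator with

$$\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA),$$

and let $B:C\to X$ be such that $I-\xi B$ is a nonexpansive self-mapping of $C$ for $0<\xi<1$. Up to a common rescaling of $A$ and $B$, the last assumption is the property $(\mathscr N)$ of Sahu, Ansari and Yao [18]. We consider the inclusion

$$0\in Ax+Bx,\qquad x\in C. \tag{$\mathscr P$}$$

With $A=0$ and $B=I-T$, this is the fixed point problem for a nonexpansive mapping $T$.

The aim of [18] was to solve $(\mathscr P)$ in general Banach spaces by the iteration

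$$x_{n+1}=J^A_{c_n}(I-c_nB)\big((1-\alpha_n)x_n+\alpha_nfx_n\big), \tag{1.1}$$

where $f$ is a contraction. For suitable parameters, strong convergence was obtained in two settings. In the first, which goes back to Reich [17], $X$ is reflexive, its norm is uniformly Gâteaux differentiable, and $C$ has the fixed point property. In the second, $X$ is arbitrary, but $I-J_c^A(I-cB)$ is $\phi$-expansive, a quantitative condition that forces uniqueness of the solution. This leaves a basic question: *does some iterative method solve $(\mathscr P)$ in a general Banach space, at least when the solution is unique?*

Making the residual small is not the difficulty. Ishikawa [8] showed that this can be done in every Banach space, and optimal rates are now available; see Lee [11] and the references there. The known negative results also leave the question open. Güler's example [6] concerns one method, the proximal point algorithm. Fonf, Lin and Wojtaszczyk [3] proved that every nonreflexive space with a basis carries a power bounded operator that is not mean ergodic, which rules out Cesàro averaging. Results on the absence of computable rates, such as those of Neumann [14], hold already in Hilbert space, where (1.1) does converge. Finally, Vinokurov, Petunin and Plichko [19] showed that the inverses of all injective bounded linear operators on a separable space are regularizable exactly when the space is quasi-reflexive. There the operator is fixed and need not be accretive, and the data are inexact.

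We answer the question in the negative for all deterministic algorithms at once. An algorithm may keep its entire history, choose points and step sizes adaptively, evaluate exactly even the resolvent of $A+B$, and perform arbitrary computations. Theorem 3.1 shows that every nonreflexive space has an equivalent norm and a closed subspace on which each such algorithm fails to converge weakly to the solution of some uniquely solvable problem. If evaluations are subject to errors, however small, affine problems already prevent strong convergence (Theorem 3.2). Both theorems include the quasi-reflexive spaces that are not reflexive.

Three earlier ideas enter the proofs. Combining averages of basis projections with a renorming is in the spirit of [3]. The diagonal argument is of the type used by Gold [5]. The use of a distance function to prescribe a fixed point set in a supremum norm is a known device in metric fixed point theory; see [4]. The main new ingredient is the family of operators constructed in Section 3.

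Section 2 fixes the notation and the notion of algorithm. Section 3 proves the main theorems. Section 4 shows that reflexivity is the exact dividing line. Section 5 treats classical spaces in their usual norms, where randomization and nested limits, as in Hansen [7], can also be excluded.

## 2. Preliminaries and Notations

All spaces are real, $\mathbb N=\{1,2,\dots\}$, and $t_+=\max\{t,0\}$. The fixed point set of $T$ is denoted by $\operatorname{Fix}(T)$.

### 2.1. Geometry of Banach spaces

A Schauder basis $(u_j)$ is *boundedly complete* if every series $\sum a_ju_j$ with bounded partial sums converges.

**Lemma 2.1.** [16, 20]. *Every nonreflexive Banach space $X$ has a closed subspace with a normalized basis that is not boundedly complete. If $X$ has a basis, this subspace can be taken to be $X$.*

An equivalent norm $\|\cdot\|'\le k\|\cdot\|$ on a closed subspace $Y$ extends to an equivalent norm on $X$ by the formula

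$$\|x\|'=\inf_{y\in Y}\big(\|y\|'+k\|x-y\|\big). \tag{2.1}$$

The set $C$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. The next result comes from a recent preprint. It is used only for the implication (a)$\Rightarrow$(b) of Theorem 4.1, and none of the impossibility results depends on it.

**Lemma 2.2.** [15, Theorem 1.1]. *Every reflexive Banach space has the fixed point property.*

### 2.2. Accretive operators

An operator $A$ is *accretive* if $\|x-y\|\le\|x-y+c(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $c>0$. Its resolvent $J_c^A=(I+cA)^{-1}$ is then single-valued and nonexpansive.

A *problem on $C$* is a pair $(A,B)$ as in the Introduction. Its solutions are the fixed points of the nonexpansive mapping $J^A_{1/2}(I-\frac12B)$; see [18, Proposition 2.4]. We write $A=0$ for $A=C\times\{0\}$. A problem is *affine* if $C$ is a subspace, $A=0$ and $B$ is affine.

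The resolvent $J_c^{A+B}$ is well defined on $C$. Indeed, with $\kappa=1/(2c+1)$, the inclusion $x\in y+c(A+B)y$ is equivalent to

$$y=J^A_{c\kappa}\big(\kappa x+(1-\kappa)(y-\tfrac12By)\big),$$

and the right side is a strict contraction of $C$ in the variable $y$.

### 2.3. Algorithms

A *query* is a pair $(x,c)\in C\times(0,\infty)$. Its *answer* for the problem $(A,B)$ is the triple

$$\big(Bx,\ J_c^Ax,\ J_c^{A+B}x\big).$$

**Definition 2.1.** An *algorithm on $C$* specifies, for every $n$, the $n$th query as a function of the first $n-1$ answers, and an iterate $x_n\in C$ as a function of the first $n$ answers. It *converges strongly (weakly) on a problem* if $\{x_n\}$ converges strongly (weakly) to a solution of that problem.

The functions in this definition are arbitrary. They may depend on $C$ and on the norm, and they need not be computable or measurable. A method that uses a finite, adaptively chosen number of evaluations in each step is covered by repeating its current iterate. Thus the definition includes (1.1) and its variants with inertia, line searches, restarts or projections onto sets built from earlier answers.

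When $C$ is a subspace, we also consider *inexact algorithms*. Here each query includes a tolerance $\eta>0$ chosen by the algorithm. Any triple in $C^3$ whose entries are within $\eta$ of the true ones is an admissible answer. A *run* is a sequence of queries and admissible answers produced in this way, and convergence is required for every run. For an exact algorithm, only the true answer is admissible.

## 3. Algorithms on Nonreflexive Banach Spaces

We first construct a norm and a family of linear systems. The solution of each system reveals whether a certain sequence has finitely many zeros.

### 3.1. The norm

Let $(u_j)_{j\ge1}$ be a normalized basic sequence that is not boundedly complete. Let $W$ be the space of scalar sequences $a$ with

$$\|a\|_W=\sup_{m\le n}\Big\|\sum_{j=m}^na_ju_j\Big\|<\infty.$$

Then $|a_j|\le\|a\|_W$ for all $j$. The sequences for which $\sum a_ju_j$ converges form a complete subspace $W_0$, isomorphic to the closed span of $(u_j)$. Choose $z\in W\setminus W_0$ with $\|z\|_W=1$, and let $Z=W_0\oplus\mathbb Rz$. This is a Banach space containing the unit sequences $e_j$.

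Put $\delta_j=4^{-j-1}$, so that $\sum_j\delta_j=1/12$. Define $g\in Z^*$ by

$$g(x+tz)=t-\sum_j\delta_jx_j\qquad(x\in W_0,\ t\in\mathbb R),$$

and let $H=\ker g$. The mapping

$$\iota x=x+\Big(\sum_j\delta_jx_j\Big)z$$

is an isomorphism of $W_0$ onto $H$. We write $w_j=\iota e_j=e_j+\delta_jz$.

Let $\mathcal E$ be the family of sets obtained by deleting at most one element from some $\{1,\dots,n\}$, $n\ge0$. It is closed under finite unions. For $E\in\mathcal E$, put

$$P_Ea=\sum_{j\in E}a_je_j,\qquad R_Ea=a-\sum_{j\in E}a_jw_j.$$

Note that $R_E(H)\subseteq H$. For $a\in Z$, define

$$\rho(a)=\sup_{E\in\mathcal E}\|a-P_Ea\|_W,\qquad \nu(a)=\sum_j\delta_j|a_j|,\qquad \|a\|_*=\rho(a)+4\nu(a).$$

**Lemma 3.1.** *We have $\|a\|_W\le\|a\|_*\le3\|a\|_W$ and $\|w_j\|_*\le2$. Moreover,*

$$\|R_Ea\|_*\le\|a\|_*-\nu(P_Ea)\qquad(a\in Z,\ E\in\mathcal E). \tag{3.1}$$

*Proof.* The sequence $a-P_Ea$ consists of a tail of $a$ and at most one further coordinate. Hence $\|a\|_W\le\rho(a)\le2\|a\|_W$. Since $\nu(a)\le\|a\|_W/12$, the first assertion follows. In particular, $\|z\|_*\le3$ and $\|w_j\|_*\le1+7\delta_j\le2$.

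Since $(I-P_{E'})(I-P_E)=I-P_{E\cup E'}$, we have $\rho(a-P_Ea)\le\rho(a)$. Also $\nu(a-P_Ea)=\nu(a)-\nu(P_Ea)$. Therefore

$$\|R_Ea\|_*\le\|a-P_Ea\|_*+\nu(P_Ea)\|z\|_*\le\|a\|_*-4\nu(P_Ea)+3\nu(P_Ea).\qquad\blacksquare$$

### 3.2. The linear systems

Let $\Theta=\{-1,0,1\}^{\mathbb N}$. For $\theta\in\Theta$, put $k_0=1$ and

$$(j_n,k_n)=\begin{cases}(n+1,\ k_{n-1}),&\theta_n\ne0,\\ (k_{n-1},\ n+1),&\theta_n=0.\end{cases}$$

By induction, the $j_n$ are distinct and

$$E_n:=\{j_1,\dots,j_n\}=\{1,\dots,n+1\}\setminus\{k_n\}\in\mathcal E\qquad(n\ge0).$$

The sequence $\{k_n\}$ is nondecreasing. It is eventually constant if $\theta$ has finitely many zeros, and it tends to infinity otherwise.

Let $z^{(n)}=z-\sum_{j\le n}z_je_j$. Then $g(z^{(n)})=1+\sum_{j\le n}\delta_jz_j\ge11/12$. Set

$$y_n=\frac{z^{(n)}}{g(z^{(n)})},\qquad v_n=e_{n+1}+\delta_{n+1}y_{n+1}\qquad(n\ge1).$$

Both vectors vanish in the first $n$ coordinates, and

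$$g(y_n)=1,\qquad g(v_n)=0,\qquad\|y_n\|_W\le2,\qquad\|v_n\|_W\le\tfrac{33}{32}.$$

Define

$$b^\theta=\delta_1z+\sum_{n=1}^\infty\big[(\delta_{k_n}-\delta_{k_{n-1}})y_n+\theta_n\delta_nv_n\big],\qquad r_n^\theta(a)=a_{j_n}-b^\theta_{j_n}.$$

The series converges absolutely in $Z$, and

$$\|b^\theta\|_W\le\tfrac1{16}+\tfrac2{16}+\tfrac1{12}\cdot\tfrac{33}{32}<\tfrac13,\qquad g(b^\theta)=\lim_{n\to\infty}\delta_{k_n}. \tag{3.2}$$

Finally, let $\chi(a)=\sup_j|a_j|$.

**Lemma 3.2.** *The following statements hold.*

(a) *The index $j_n$ and the function $r_n^\theta$ depend only on $\theta_1,\dots,\theta_n$.*

(b) *Given $a\in H$ and $\theta_1,\dots,\theta_{n-1}$, one of the choices $\theta_n=\pm1$ gives $r_n^\theta(a)\ne0$.*

(c) *The system $r_n^\theta(a)=0$, $n\in\mathbb N$, has exactly one solution $a^\theta$ in $H$. If $\theta$ has finitely many zeros, then $\chi(a^\theta)>2/3$. Otherwise, $\chi(a^\theta)<1/3$.*

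*Proof.* (a) We have $j_n\le n+1$, and the terms of the series after the $n$th vanish in the first $n+1$ coordinates.

(b) Both choices give $j_n=n+1$, and the two values of $b^\theta_{n+1}$ differ by $2\delta_n$.

(c) If $\theta$ has infinitely many zeros, the $j_n$ exhaust $\mathbb N$. The system then says that $a=b^\theta$, and $b^\theta\in H$ by (3.2). Otherwise, $k_n$ is eventually equal to some $k$, and the $j_n$ exhaust $\mathbb N\setminus\{k\}$. The system then says that $a=b^\theta+te_k$ for some $t$. Since $g(b^\theta+te_k)=\delta_k(1-t)$, this vector belongs to $H$ exactly when $t=1$. The bounds on $\chi$ follow from (3.2). ∎

### 3.3. The main results

Suppose that a problem on $C$ is given for each $\theta\in\Theta$. A finite word $\sigma$ in the letters $-1,0,1$ *settles* a query if a single answer is admissible for all $\theta$ that begin with $\sigma$. Consider the following condition:

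(S) For every word and every query, the word can be extended by nonzero letters to a word that settles the query.

**Lemma 3.3.** *Assume (S), for exact or for inexact queries, and let $\psi:C\to\mathbb R$ be a function. Every algorithm of the corresponding kind has a run, for some $\theta\in\Theta$, such that one of the following holds:*

(i) *$\theta$ has finitely many zeros and $\psi(x_n)\le1/2$ for all large $n$;*

(ii) *$\theta$ has infinitely many zeros and $\psi(x_n)>1/2$ for infinitely many $n$.*

*Proof.* Suppose that (i) never occurs. Assume that we have chosen a word $\sigma$ and answers to the first $n$ queries, admissible for all $\theta$ beginning with $\sigma$. Initially, $\sigma$ is empty and $n=0$.

Applying (S) repeatedly, extend $\sigma$ by nonzero letters to strictly longer and longer words $\sigma^1,\sigma^2,\dots$, where $\sigma^i$ settles query number $n+i$. Each time, give the corresponding answer. The union of these words has finitely many zeros, and the answers form a run for it. Since (i) fails, $\psi(x_{n+i})>1/2$ for some $i\ge1$.

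Keep only the first $n+i$ answers, replace $\sigma$ by $\sigma^i$ followed by the letter $0$, and repeat the construction. In the limit we obtain a sequence $\theta$ with infinitely many zeros. All retained answers are admissible for $\theta$, and the resulting run satisfies (ii). ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let $X$ be a nonreflexive Banach space. There exist an equivalent norm on $X$, a closed subspace $C$, a functional $\ell\in C^*$ and nonexpansive mappings $T_\theta:C\to C$, $\theta\in\Theta$, with the following properties.*

(a) *Each $T_\theta$ has exactly one fixed point $x^\theta$, and $\|x^\theta\|\le4$.*

(b) *For every algorithm on $C$ there is $\theta$ such that its iterates for the problem $(0,I-T_\theta)$ satisfy $\ell(x_n)\not\to\ell(x^\theta)$.*

*In particular, no algorithm converges weakly on all uniquely solvable problems on $C$. If $X$ has a basis, one can take $C=X$.*

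*Proof.* Let $C$ be the subspace given by Lemma 2.1, with basis $(u_j)_{j\ge0}$. Apply the preceding construction to $(u_j)_{j\ge1}$. We identify $C$ isomorphically with $\mathbb R\times H$, give it the norm

$$\|(t,a)\|=\max\{|t|,\|a\|_*\},$$

and extend this norm to $X$ by (2.1). Let $\ell(t,a)=t$.

Put $\varepsilon_0=1$ and $\varepsilon_n=\varepsilon_{n-1}\delta_n/2$. Fix $\theta$ and write $r_n=r_n^\theta$. With the maximum over an empty set equal to zero, define on $H$

$$s_n=\Big(2^{-n}-\max_{m<n}|r_m|\Big)_+,\qquad \lambda_n=\max\{-s_n,\min\{r_n,s_n\}\},$$

and

$$D_\theta a=\sum_{n=1}^\infty\varepsilon_n\lambda_n(a)w_{j_n},\qquad T_\theta(t,a)=\big(\chi(a),\ a-D_\theta a\big).$$

The series converges uniformly because $|\lambda_n|\le2^{-n}$. We divide the rest of the proof into four steps.

**Step 1.** *$T_\theta$ is nonexpansive.*

We first observe that

$$|r_N(a)|>s_N(a)\quad\Longrightarrow\quad s_m(a)=0\ \text{ for all }m>N. \tag{3.3}$$

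Indeed, if $s_m(a)>0$ for some $m>N$, then $\max_{i\le N}|r_i(a)|<2^{-N-1}$. This gives $s_N(a)>2^{-N-1}>|r_N(a)|$.

Let $D^M$ be the sum of the first $M$ terms of $D_\theta$. Along any segment in $H$, the functions $r_n$ and $s_n$, $n\le M$, are continuous and piecewise affine. At each point, consider the first index $N\le M$ with $|r_N|>s_N$, and put $N=M+1$ if there is none. By (3.3) and continuity, the segment is a union of finitely many consecutive closed subsegments, on each of which

$$\lambda_m=r_m\ \ (m<N),\qquad\lambda_N=\pm s_N,\qquad\lambda_m=0\ \ (N<m\le M)$$

with a fixed $N$ and a fixed sign. The middle relation is omitted when $N=M+1$.

Let $a,a'$ be the endpoints of such a subsegment. Put $h=a-a'$ and $d=\max_{m<N}|h_{j_m}|$. Summation by parts gives

$$h-\sum_{m=1}^{N-1}\varepsilon_mh_{j_m}w_{j_m}=\sum_{m=0}^{N-2}(\varepsilon_m-\varepsilon_{m+1})R_{E_m}h+\varepsilon_{N-1}R_{E_{N-1}}h. \tag{3.4}$$

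The right side is a convex combination. Since $E_{N-1}\subseteq\{1,\dots,N\}$, inequality (3.1) bounds its norm by $\|h\|_*-\varepsilon_{N-1}\delta_Nd$. The term with index $N$, if present, contributes at most

$$\varepsilon_N|s_N(a)-s_N(a')|\,\|w_{j_N}\|_*\le2\varepsilon_Nd=\varepsilon_{N-1}\delta_Nd.$$

Hence $\|(I-D^M)a-(I-D^M)a'\|_*\le\|h\|_*$. Adding over the subsegments and letting $M\to\infty$, we see that $I-D_\theta$ is nonexpansive. Since $\chi$ is $1$-Lipschitz for $\|\cdot\|_*$, the mapping $T_\theta$ is nonexpansive.

**Step 2.** *The only fixed point of $T_\theta$ is $x^\theta=(\chi(a^\theta),a^\theta)$.*

Since $\iota$ is injective and the $j_n$ are distinct, $D_\theta a=0$ exactly when all $\lambda_n(a)$ vanish. This holds for $a=a^\theta$. If $a\ne a^\theta$, let $n$ be the first index with $r_n(a)\ne0$. Then $s_n(a)=2^{-n}$, so $\lambda_n(a)\ne0$. This proves the claim. Moreover, $\|x^\theta\|\le3\|a^\theta\|_W\le4$, which gives (a).

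**Step 3.** *If $a\ne a^\theta$, then $D_{\theta'}a=D_\theta a$ for all $\theta'$ that share a sufficiently long initial word with $\theta$.*

Choose $m$ with $r_m^\theta(a)\ne0$, and then $M\ge m$ with $2^{-M}\le|r_m^\theta(a)|$. Let $\theta'$ agree with $\theta$ in the first $M$ places. By Lemma 3.2(a), the first $M$ terms of the two series coincide. All later terms vanish in both series, because $s_n(a)=0$ for $n>M$.

**Step 4.** *Assertion (b) holds.*

Put $B_\theta=I-T_\theta$. We verify (S) for the problems $(0,B_\theta)$. Let a word $\sigma$ and a query $(x,c)$ be given, where $x=(t,a)$. Choose the next letter according to Lemma 3.2(b), and continue with the letter $1$. This gives a sequence $\theta$ with $a\ne a^\theta$.

Let $x'=(t',a')=J_c^{B_\theta}x$. Then $a=a'+cD_\theta a'$. Hence $a'\ne a^\theta$, since otherwise $a=a^\theta$. Apply Step 3 to both $a$ and $a'$. There is an initial word of $\theta$, extending $\sigma$, such that every $\theta'$ beginning with it satisfies

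$$B_{\theta'}x=B_\theta x,\qquad x'+cB_{\theta'}x'=x.$$

The second identity says that $J_c^{B_{\theta'}}x=x'$. So this word settles the query.

Now apply Lemma 3.3 with $\psi=\ell$. By Lemma 3.2(c), $\ell(x^\theta)>2/3$ in case (i) and $\ell(x^\theta)<1/3$ in case (ii). In either case, $\ell(x_n)\not\to\ell(x^\theta)$. ∎

**Remark 3.1.** The operator $B_\theta$ is Lipschitzian and m-accretive in the space $C$. The answers for $(B_\theta,0)$ are determined by those for $(0,B_\theta)$. Thus the theorem also applies to the inclusion $0\in Ax$ and to all proximal point methods for it. It also shows that $\phi$-expansiveness in [18, Theorem 4.2] cannot be weakened to uniqueness of the solution, whichever algorithm is used.

When errors are present, affine problems suffice.

**Theorem 3.2.** *Every nonreflexive Banach space $X$ has an equivalent norm and a closed subspace $C$ such that no inexact algorithm converges strongly on all uniquely solvable affine problems on $C$. If $X$ has a basis, one can take $C=X$.*

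*Proof.* Index the basis in Lemma 2.1 by $j\ge1$, so that $C$ is isomorphic to $H$. Give $H$ any equivalent norm in which all $R_E$, $E\in\mathcal E$, have norm at most one. By Lemma 3.1, $\|\cdot\|_*$ is such a norm. Transfer it to $C$ and extend it by (2.1). Define

$$L_\theta a=\sum_{n=1}^\infty\varepsilon_nr_n^\theta(a)w_{j_n}.$$

This mapping is affine, and its only zero is $a^\theta$. Letting $N\to\infty$ in (3.4) shows that $I-L_\theta$ is nonexpansive.

Since $|r_n^\theta(a)|\le\|a\|_W+1$, Lemma 3.2(a) shows that $\theta\mapsto L_\theta a$ is continuous for the product topology. The same is true of $\theta\mapsto J_c^{L_\theta}a$. Indeed, if $a'=J_c^{L_\theta}a$, then $a'=J_c^{L_{\theta'}}(a'+cL_{\theta'}a')$, and so

$$\|J_c^{L_{\theta'}}a-a'\|\le c\|L_{\theta'}a'-L_\theta a'\|.$$

Consequently, a query with positive tolerance is settled by every sufficiently long initial word of any given $\theta$. Thus (S) holds. By Lemma 3.3 with $\psi=\chi$ and Lemma 3.2(c), there is a run for which $\chi(x_n)\not\to\chi(a^\theta)$. This run does not converge strongly to $a^\theta$. ∎

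The smoothness assumed in [18, Theorem 3.2] does not by itself remove the obstruction.

**Corollary 3.1.** *There is an equivalent uniformly Gâteaux differentiable norm on $c_0$ for which no inexact algorithm converges strongly on all uniquely solvable affine problems on $c_0$.*

*Proof.* The norm $(\|F\|_1^2+\|F\|_2^2)^{1/2}$ on $\ell_1$ is weak\* lower semicontinuous, so it is dual to an equivalent norm on $c_0$. By the parallelogram law for $\|\cdot\|_2$, it is weak\* uniformly rotund. The norm on $c_0$ is therefore uniformly Gâteaux differentiable [2, Theorem II.6.7].

Take the unit vector basis of $c_0$ and $z=(1,1,\dots)$, and identify $H$ with $c_0$ through $\iota$. With $\delta=(\delta_j)$, we have

$$R_E^*F=F-P_EF-\Big(\sum_{j\in E}F_j\Big)\delta.$$

Put $p=\|P_EF\|_1$ and $q=\|F-P_EF\|_1$. Since $\|\delta\|_2\le\|\delta\|_1=1/12$,

$$\|R_E^*F\|_1^2+\|R_E^*F\|_2^2\le\Big(q+\frac p{12}\Big)^2+\|F\|_2^2+\frac{pq}6+\frac{p^2}{144}\le\|F\|_1^2+\|F\|_2^2.$$

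Thus every $R_E$ has norm at most one, and the proof of Theorem 3.2 applies. ∎

## 4. Algorithms on General Banach Spaces

We now show that nonreflexivity is exactly the right hypothesis in Section 3. This is the easier direction: once fixed points are known to exist in invariant sets, an exhaustive search finds one. No efficiency is claimed for this search.

**Lemma 4.1.** *If $C$ has the fixed point property, then some algorithm converges strongly on every solvable problem on $C$.*

*Proof.* Let $T=J^A_{1/2}(I-\frac12B)$ and fix $x_0\in C$. Enumerate all finite expressions built from $x_0$ by taking midpoints and applying $T$, and let $z_1,z_2,\dots$ be their values. Their closure $G$ is convex and $T$-invariant. It is bounded because $T$ has a fixed point. Hence $F=G\cap\operatorname{Fix}(T)$ is nonempty.

For $x\in G$, let $\varphi(x)=\sup_m\|T^mx-x\|$. Clearly $\varphi(x)\le2d(x,F)$. The set

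$$\{y\in G:\ \limsup_m\|T^mx-y\|\le\varphi(x)\}$$

is closed, convex and $T$-invariant. It contains $x$ and lies within distance $2\varphi(x)$ of $x$. Therefore $d(x,F)\le2\varphi(x)$.

Define $i_k$ recursively as the least $i$ such that

$$\varphi(z_i)\le2^{-k},\qquad\|z_i-z_{i_{k-1}}\|\le5\cdot2^{-k},$$

where the second condition is omitted for $k=1$. These indices exist by the two inequalities above and the density of $\{z_i\}$ in $G$. The points $z_{i_k}$ converge to some $p\in F$.

At stage $n$, make the same selection with $i,k\le n$ and with $\max_{m\le n}\|T^mx-x\|$ in place of $\varphi(x)$. Stop when no further selection is possible. Let $x_n$ be the last point selected, or $x_0$ if there is none. Each stage needs finitely many queries.

The finite maxima increase to $\varphi$. By induction on $k$, the first $k$ selections are therefore $i_1,\dots,i_k$ for all large $n$. For these $n$, we have $\|x_n-p\|\le10\cdot2^{-k}$. Thus $x_n\to p$. ∎

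**Theorem 4.1.** *For a Banach space $X$, the following statements are equivalent.*

(a) *$X$ is reflexive.*

(b) *For every equivalent norm and every nonempty closed convex set $C$, some algorithm converges strongly on all solvable problems on $C$.*

(c) *For every equivalent norm and every closed subspace $C$, some algorithm converges weakly on all uniquely solvable problems on $C$.*

(d) *For every equivalent norm and every closed subspace $C$, the method (1.1) with $\alpha_n=1/n$, $c_n=1/2$ and $f=0$ converges strongly on all solvable affine problems on $C$.*

(e) *For every equivalent norm and every closed subspace $C$, some inexact algorithm converges strongly on all uniquely solvable affine problems on $C$.*

*Proof.* Lemmas 2.2 and 4.1 give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is trivial, and (c)$\Rightarrow$(a) follows from Theorem 3.1.

For an affine problem, put $T=I-\frac12B$. The iteration in (d) gives $x_{n+1}=\frac1n\sum_{k=1}^nT^k0$. After translation by a solution, $T$ becomes a linear operator of norm at most one. Cesàro means of such an operator on a reflexive space converge strongly to a fixed point, by the mean ergodic theorem [13]. Hence (a)$\Rightarrow$(d).

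Run the same iteration with tolerance $2^{-n}$ at step $n$. The distance $d_n$ between the exact and the inexact iterates satisfies $d_{n+1}\le(1-1/n)d_n+2^{-n}$. Thus $nd_{n+1}\le\sum_{k\le n}k2^{-k}\le2$, which gives (d)$\Rightarrow$(e). Finally, (e)$\Rightarrow$(a) follows from Theorem 3.2. ∎

**Remark 4.1.** The equivalence of (a) and (d) is essentially due to [3]. The implications (c)$\Rightarrow$(a) and (e)$\Rightarrow$(a) extend the necessity of reflexivity from one method to all algorithms.

**Remark 4.2.** The change of norm in Theorem 3.1 cannot be avoided in general. Lin [12] constructed an equivalent norm on $\ell_1$ with the fixed point property, and Lemma 4.1 applies to that norm.

## 5. Applications

For several classical spaces no change of norm is needed, and a wider class of methods can be excluded.

Let $C$ be a nonempty separable closed convex set. Let $\mathcal N(C)$ be the set of its nonexpansive self-mappings, with the $\sigma$-algebra generated by the evaluations $T\mapsto Tx$. A *measurable rule* is a jointly measurable mapping $S:\mathcal N(C)\times\Omega\to C$, where $(\Omega,\mathbb P)$ is a probability space. The rule *fails* if there is $T\in\mathcal N(C)$ with exactly one fixed point such that

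$$\mathbb P\{S(T,\cdot)\in\operatorname{Fix}(T)\}=0.$$

Each iterate of a deterministic or randomized algorithm with jointly measurable instructions, applied to $(0,I-T)$, is a measurable rule. By the next lemma, so is the outcome of any countable succession of strong or weak sequential limits of such iterates.

**Lemma 5.1.** *Let $S_n$ be measurable mappings into $C$. There is a measurable mapping $S$ that equals the weak limit of $S_n$ wherever this limit exists.*

*Proof.* Countably many continuous linear functionals separate the points of $C$. They define a continuous injection $\kappa:C\to\mathbb R^{\mathbb N}$. By the Lusin-Souslin theorem [10, Section 15.A], $\kappa$ is a Borel isomorphism onto a Borel set. Put $S=\kappa^{-1}(\lim_n\kappa S_n)$ where this is defined, and let $S$ be constant elsewhere. ∎

Let $\Sigma$ be the set of nonempty finite sequences of positive integers. Write $|s|$ for the length of $s$ and $s|k$ for its first $k$ terms. A *tree* is a subset $\tau\subseteq\Sigma$ closed under taking nonempty initial segments. The trees form a compact subset $\mathrm{Tr}$ of $\{0,1\}^\Sigma$. A *branch* of $\tau$ is a sequence $\beta\in\mathbb N^{\mathbb N}$ with $\beta|k\in\tau$ for all $k$.

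The following lemma rests on the known Borel inseparability of trees with no branch and trees with exactly one branch [10]. We include the argument.

**Lemma 5.2.** *Let $T_\tau\in\mathcal N(C)$, $\tau\in\mathrm{Tr}$. Suppose that $\tau\mapsto T_\tau x$ is continuous for each $x$, and that $\operatorname{Fix}(T_\tau)=\emptyset$ when $\tau$ has no branch. For every jointly measurable $S:\mathrm{Tr}\times\Omega\to C$, there is a tree $\tau$ with exactly one branch such that $\mathbb P\{S(\tau,\cdot)\in\operatorname{Fix}(T_\tau)\}=0$.*

*Proof.* The mapping $(\tau,x)\mapsto T_\tau x$ is continuous. By Fubini's theorem, the set $\mathcal D$ of trees for which the stated probability is positive is Borel. It contains no tree without a branch. Suppose that it contains every tree with exactly one branch.

Let $V\subseteq\mathbb N^{\mathbb N}$ be Borel. There are a closed set $F\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $h:F\to V$ [10, Theorem 13.7]. For $v\in\mathbb N^{\mathbb N}$, put

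$$\tau_v=\{\beta|k:\ \beta\in F,\ k\in\mathbb N,\ h(\beta)|k=v|k\}.$$

The mapping $v\mapsto\tau_v$ is continuous. Since the graph of $h$ is closed, the branches of $\tau_v$ are exactly the elements of $h^{-1}(\{v\})$. Hence $V=\{v:\tau_v\in\mathcal D\}$.

Every Borel subset of $\mathbb N^{\mathbb N}$ would thus belong to the Borel class of $\mathcal D$. This contradicts the strictness of the Borel hierarchy [10, Theorem 22.4]. ∎

### 5.1. Application to spaces of continuous functions

**Theorem 5.1.** *Let $X=c_0$, or let $X=C(K)$ for an infinite compact metric space $K$, with the supremum norm. Then the following statements hold.*

(a) *Every measurable rule on $X$ fails.*

(b) *No algorithm, measurable or not, converges weakly on all uniquely solvable problems on $X$.*

*Proof.* Choose points $t_n\to t_\infty$ in $K$ with pairwise disjoint open neighborhoods $U_n$ that do not contain $t_\infty$. Choose continuous functions $\varphi_n$, vanishing outside $U_n$, with $0\le\varphi_n\le1=\varphi_n(t_n)$. We regard $c_0$ as the space of continuous functions on $K=\mathbb N\cup\{t_\infty\}$ that vanish at $t_\infty$. Put

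$$m=\sum_{n=1}^\infty(-2)^{-n}\varphi_{2n},\qquad K_0=\{t\in K:m(t)=0\},\qquad q(x)=\max_{t\in K_0}|x(t)|.$$

For a finite or infinite sequence $s$ of positive integers, let

$$p_s=\sum_i8^{-i}\varphi_{2s_i-1}.$$

This function vanishes outside $K_0$. If $s$ and $s'$ are incomparable and first differ in place $i$, then

$$q(p_s-p_{s'})\ge8^{-i}-\sum_{l>i}8^{-l}=6\eta_i,\qquad\text{where }\eta_i=8^{-i}/7. \tag{5.1}$$

With $\inf\emptyset=\infty$, define

$$\Delta_\tau(x)=\sum_{k=1}^\infty2^{-k}\min\Big\{\eta_k,\ \inf_{s\in\tau,\ |s|=k}\big(q(x-p_s)-\eta_k\big)_+\Big\}.$$

This function is $1$-Lipschitz with respect to $q$.

For fixed $x$, only the sequences $s$ with $q(x-p_s)<2\eta_{|s|}$ affect its value. By (5.1), they form a chain. A tree meets a chain in an initial segment, so $\tau\mapsto\Delta_\tau(x)$ takes only countably many values. It is continuous, since each term depends on at most one coordinate of $\tau$. Finally, the chain property and the bound $q(p_\beta-p_{\beta|k})\le\eta_k$ show that $\Delta_\tau(x)=0$ exactly when $q(x-p_\beta)=0$ for a branch $\beta$ of $\tau$.

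Set

$$T_\tau x=(1-|m|)x+\Delta_\tau(x)m.$$

Since $|m|\le1/2$, a pointwise estimate shows that $T_\tau$ is nonexpansive. If $x$ is a fixed point, then $x(t_{2n})=(-1)^n\Delta_\tau(x)$. Continuity at $t_\infty$ forces $\Delta_\tau(x)=0$. Hence $x$ vanishes outside $K_0$, and $x=p_\beta$ for a branch $\beta$ of $\tau$. Conversely, each such $p_\beta$ is fixed. Lemma 5.2 now gives (a).

For (b), note that $(I-T_\tau)x$ vanishes on $K_0$ for every $x$. It follows that

$$J_c^{I-T_\tau}x=\frac{x+c\Delta_\tau(x)m}{1+c|m|}.$$

Thus the answer to a fixed query takes countably many values, each on a Borel set of trees. By induction, the same is true of the list of the first $n$ answers received by any algorithm. Its iterates are therefore Borel functions of $\tau$. Lemmas 5.1 and 5.2 give (b). ∎

### 5.2. Application to $\ell_1$ and Banach lattices

**Theorem 5.2.** *There is a bounded closed convex subset $C$ of $\ell_1$, with its usual norm, on which every measurable rule fails. The mapping at which it fails can be taken to be the restriction of a positive linear operator of norm one.*

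*Proof.* We work in $\ell_1(\Sigma)$. For a Borel probability measure $\mu$ on $\mathbb N^{\mathbb N}$, let

$$x^\mu_s=2^{-|s|}\mu\{\beta:\beta\text{ begins with }s\}.$$

The vector $x^\mu$ determines $\mu$ and has norm one. By Kolmogorov's extension theorem, the set $C$ of these vectors is described by

$$x\ge0,\qquad\sum_jx_{(j)}=\tfrac12,\qquad\sum_jx_{(s,j)}=\tfrac12x_s\quad(s\in\Sigma).$$

Hence $C$ is closed and convex.

For a tree $\tau$ and a finite or infinite sequence $s$, define $G_\tau s$ by

$$(G_\tau s)_i=\begin{cases}s_i,&s|i\in\tau,\\ s_i+1,&s|i\notin\tau.\end{cases}$$

The formula $T_\tau e_s=e_{G_\tau s}$ defines a positive linear operator of norm one. It sends $x^\mu$ to the vector of the image measure of $\mu$ under $G_\tau$, so it preserves $C$. The mapping $\tau\mapsto T_\tau x$ is continuous for finitely supported $x$, and hence for all $x$.

If $x^\mu$ is fixed, then $\mu$ is $G_\tau$-invariant, and

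$$\int\big(2^{-\beta_i}-2^{-(G_\tau\beta)_i}\big)\,d\mu(\beta)=0\qquad(i\in\mathbb N).$$

The integrand is nonnegative and vanishes exactly when $\beta|i\in\tau$. Thus $\mu$ is concentrated on the branches of $\tau$. Conversely, every such measure gives a fixed point. So $T_\tau$ has no fixed point in $C$ if $\tau$ has no branch, and exactly one if $\tau$ has exactly one branch. The result follows from Lemma 5.2. ∎

**Corollary 5.1.** *Let $X$ be a nonreflexive Banach lattice and let $\eta>0$. There are a norm satisfying $(1+\eta)^{-1}\|x\|\le\|x\|'\le\|x\|$ and a separable closed convex set $C\subseteq X$ on which, in the new norm, every measurable rule fails.*

*Proof.* The space $X$ contains an isomorphic copy of $c_0$ or $\ell_1$ [1, Chapter 4]. By James' distortion theorem [9], it contains such a copy with distortion at most $1+\eta$. Formula (2.1) with $k=1$ gives a norm satisfying the stated bounds in which this copy is isometric to $c_0$ or $\ell_1$. Apply Theorem 5.1(a) or Theorem 5.2. ∎

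## References

1. C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.
2. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.
3. V. P. Fonf, M. Lin and P. Wojtaszczyk, Ergodic characterizations of reflexivity of Banach spaces, *J. Funct. Anal.*, **187** (2001), 146-162.
4. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.
5. E. M. Gold, Language identification in the limit, *Information and Control*, **10** (1967), 447-474.
6. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.
7. A. C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.*, **24** (2011), 81-124.
8. S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, *Proc. Amer. Math. Soc.*, **59** (1976), 65-71.
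9. R. C. James, Uniformly non-square Banach spaces, *Ann. of Math.*, **80** (1964), 542-550.
10. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
11. J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, preprint, arXiv:2610.26484, 2026.
12. P. K. Lin, There is an equivalent norm on $\ell_1$ that has the fixed point property, *Nonlinear Anal.*, **68** (2008), 2303-2308.
13. E. R. Lorch, Means of iterated transformations in reflexive vector spaces, *Bull. Amer. Math. Soc.*, **45** (1939), 945-947.
14. E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11(4)** (2015).
15. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, September 2026, github.com/openai/math.
16. A. Pełczyński, A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces", *Studia Math.*, **21** (1962), 371-374.
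17. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287-292.
18. D. R. Sahu, Q. H. Ansari and J. C. Yao, The prox-Tikhonov-like forward-backward method and applications, *Taiwanese J. Math.*, **19** (2015), 481-503.
19. V. A. Vinokurov, Yu. I. Petunin and A. N. Plichko, Measurability and regularizability of mappings inverse to continuous linear operators, *Mat. Zametki*, **26** (1979), 583-591.
20. M. Zippin, A remark on bases and reflexivity in Banach spaces, *Israel J. Math.*, **6** (1968), 74-79.
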